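\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\mmd}{\textsc{mmd}}
\newcommand{\dr}{\textsc{dr}}

\title{A Short Proof of Double Robustness\\ for the MMD with Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalizing the dependence between a predictor and a \textit{nuisance} variable is difficult when the nuisance is recorded for only part of the data. \citet{goldstein} give a doubly-robust formula for one such penalty, the maximum mean discrepancy (\mmd). Here we prove their theorem by computing one conditional expectation. Given the covariates of two samples, all that remains random is four independent bits, and each can be replaced by its mean. The same computation determines the correct hypothesis. It suffices that one of two auxiliary models is correct almost everywhere, and within a label class this is necessary if the formula is to hold for all predictors and kernels. Read literally, the original statement allows the correct model to change from point to point. We show that this reading is false, and that a product form of the estimator does satisfy it.
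\end{abstract}

\noindent\textbf{Keywords:} double robustness, missing nuisances, MMD, U-statistics

\section{Introduction}

A predictor can be accurate for the wrong reason. For example, a diagnostic model may learn to recognize the scanner used for the sickest patients, and then fail at a hospital that assigns its scanners differently. One remedy is to penalize the \mmd{} between the predictor's distributions at the two values of such a nuisance \citep{veitch,makar}. Computing this penalty directly requires the nuisance of every sample.

\citet{goldstein} remove this requirement. Their main theorem (their Proposition~5) expresses each term of the \mmd{} through the observed data and two auxiliary models, one for the missingness and one for the nuisance. The formula is \textit{doubly-robust}: only one of the models has to be correct. Their proof splits the estimator into a target and a remainder. It identifies the target by integrating densities, and removes the remainder by a different conditioning for each model.

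We give a proof that conditions once and has one displayed equation. The equation says that the conditional mean of the estimator's weight is
\[
\rho\cdot(\text{true value})+(1-\rho)\cdot(\text{modeled value}).
\]
A correct missingness model makes $\rho=1$, and a correct nuisance model makes the two values equal. Iterated expectation is the classical tool for double robustness \citep{robins,bang}. The saving comes from applying it to a pair of samples at the outset, before any algebra.

The equation also shows that the original wording needs a correction. That wording asks only that, at each covariate value, one of the models is correct. The original proof treats the case in which the same model is correct throughout, and this is the theorem that we reprove in full. The literal statement cannot be proved. We give an example that satisfies its hypothesis and in which the formula reports an \mmd{} of zero for a predictor \textit{equal to the nuisance}.

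\section{Notation and background}

\paragraph{Notation.}
We mostly follow \citet{goldstein}. A sample has features $X$, a label $Y$, a nuisance $Z\in\{0,1\}$, and an indicator $\Delta\in\{0,1\}$ that $Z$ was recorded. The observed variables are $W=(X,Y)$, $\Delta$ and $\tilde Z=\Delta Z$. A prime marks a quantity computed from a second, independent sample with the same law. For a predictor $h_X=h(X)$ and a kernel $k$, put $k_{XX'}=k(h_X,h_{X'})$. A subscript $b\in\{0,1\}$ selects a quantity or its complement: $a_1=a$ and $a_0=1-a$. Thus $Z_b$ is the indicator of $Z=b$, and $\Delta\tilde Z_b=\Delta Z_b$.

\paragraph{The penalty.}
The (squared) \mmd{} of \citet{gretton} between the laws of $h_X$ given $Z=1$ and given $Z=0$ is
\begin{equation}\label{eq:mmd}
\mathrm{MMD}=T(1,1)+T(0,0)-2\,T(1,0).
\end{equation}
Here, with $N(b,b')=P(Z=b)P(Z'=b')$,
\begin{equation}\label{eq:target}
T(b,b')\triangleq\E[k_{XX'}\mid Z=b,\,Z'=b']=\frac{\E[Z_bZ'_{b'}\,k_{XX'}]}{N(b,b')}.
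\end{equation}
The last equality is the definition of conditioning on an event. In training, the penalty is computed within each label class. To cover this, apply the results below to the law of a sample given $Y=y$.

\paragraph{Auxiliary models.}
We use separate symbols for the true conditional means,
\[
\pi\triangleq\E[\Delta\mid W],\qquad \mu\triangleq\E[Z\mid W],
\]
and for their models $G$ and $m$. The models are fixed measurable functions of $W$, with $G>0$. There are two senses in which one of them may be correct:
\begin{align*}
&\text{\textit{global condition:}}&& P(G=\pi)=1\quad\text{or}\quad P(m=\mu)=1,\\
&\text{\textit{pointwise condition:}}&& P(G=\pi\ \text{ or }\ m=\mu)=1.
\end{align*}

\paragraph{Assumptions and scope.}
As in the original theorem, we assume \textit{ignorability}, $Z\indep\Delta\mid W$, and \textit{positivity}, $\pi\ge\epsilon>0$. Positivity makes $\pi$ an admissible choice of $G$. We also take the two sides of each identity to be defined: $0<P(Z=1)<1$, and the integrands are integrable. Integrability is automatic if $k_{XX'}$, $m$ and $1/G$ are bounded. No densities are needed, and $k$ may be any measurable function.

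\section{Double robustness for pairs of samples}

We first state the theorem of \citet{goldstein} and its two companions. We then show what fails under the pointwise condition, and how to repair it.

\subsection{The three estimators}

\begin{proposition}[Re-weighted and regression estimators]\label{prop:single}
Assume ignorability and positivity. Then
\begin{align}
T(b,b')&=\frac{1}{N(b,b')}\,\E\Big[\frac{\Delta\Delta'\tilde Z_b\tilde Z'_{b'}}{GG'}\,k_{XX'}\Big]&&\text{if $G=\pi$ a.s.,}\label{eq:ip}\\
T(b,b')&=\frac{1}{N(b,b')}\,\E\big[m_b\,m'_{b'}\,k_{XX'}\big]&&\text{if $m=\mu$ a.s.}\label{eq:reg}
\end{align}
\end{proposition}

These are Propositions~3 and~4 of \citet{goldstein}. Their doubly-robust (\dr) estimator gives a pair of samples the weight
\[
\omega_{bb'}\triangleq\frac{\Delta\Delta'\tilde Z_b\tilde Z'_{b'}}{GG'}-\frac{\Delta\Delta'-GG'}{GG'}\,m_b\,m'_{b'}.
\]

\begin{proposition}[DR estimator; the main theorem]\label{prop:dr}
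Assume ignorability, positivity and the global condition. Then, for all $b,b'\in\{0,1\}$,
\begin{equation}\label{eq:dr}
T(b,b')=\frac{\E[\omega_{bb'}\,k_{XX'}]}{N(b,b')}.
\end{equation}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:main}.

\subsection{Failure of the pointwise condition}

The hypothesis printed in \citet[Proposition~5]{goldstein} places ``for all $w$'' before ``either \dots\ or'', and so is literally the pointwise condition. That condition is enough for the mean of a single variable. For a pair, it allows $G$ to be wrong at one sample while $m$ is wrong at the other. Both $GG'$ and $m_bm'_{b'}$ can then be wrong at once.

\begin{proposition}\label{prop:counter}
There exist a distribution and models that satisfy ignorability, positivity and the pointwise condition, together with a Gaussian kernel and a predictor with $h_X=Z$, such that the \mmd{} is $4/3$ but the value obtained from the right side of \eqref{eq:dr} is $0$.
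\end{proposition}

The example is in Section~\ref{sec:example}. It reflects a general fact: the global condition cannot be weakened in the setting where the penalty is used.

\begin{proposition}[Converse]\label{prop:converse}
Assume ignorability and positivity, and let $m$ and $1/G$ be bounded. Suppose $Y$ is constant, as it is within a label class. If \eqref{eq:dr} holds for $b=b'=0$ and for $b=b'=1$, with the kernel $k(s,t)=st$ and every bounded measurable real predictor $h$, then the global condition holds.
\end{proposition}

The proof is in Appendix~\ref{app:converse}.

\subsection{Estimation under the pointwise condition}

The pointwise condition becomes sufficient if each sample is corrected before the two are multiplied. Let
\[
\xi_b\triangleq\frac{\Delta\tilde Z_b}{G}-\frac{\Delta-G}{G}\,m_b
\]
be the usual one-sample doubly-robust substitute for $Z_b$. Products of such substitutes are a known device (Section~\ref{sec:related}).

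\begin{proposition}[Product estimator]\label{prop:product}
Assume ignorability, positivity and the pointwise condition. Then, for all $b,b'\in\{0,1\}$,
\[
T(b,b')=\frac{\E[\xi_b\,\xi'_{b'}\,k_{XX'}]}{N(b,b')}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:product}.

\section{An exact example}\label{sec:example}

\paragraph{Setup.}
Let $X$ and $Y$ be independent fair bits, and set
\[
Z=X,\qquad \Delta\mid W\sim\text{Bernoulli}\Big(\frac{1+X}{2}\Big),\qquad h_X=X,\qquad k(s,t)=3^{-(s-t)^2}.
\]
Ignorability holds because $Z$ is a function of $W$, and positivity holds with $\epsilon=1/2$. Take the constant models $G=1/2$ and $m=1$. Then $G$ is correct where $X=0$ and $m$ is correct where $X=1$, so the pointwise condition holds.

\paragraph{Results.}
Since $Z=X$, the true terms are $T(b,b')=k(b,b')$. For the \dr{} formula, we have $m_bm'_{b'}=bb'$ and $\E[\Delta\Delta'/(GG')\mid W,W']=(1+X)(1+X')$. Each value of $(X,X')$ has probability $1/4=N(b,b')$. The right side of \eqref{eq:dr} is therefore
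\[
(1+b)(1+b')\,k(b,b')-bb'\sum_{x,x'\in\{0,1\}}\big((1+x)(1+x')-1\big)\,k(x,x').
\]
The sum is $0+\frac13+\frac13+3=\frac{11}{3}$. This gives Table~\ref{tab:example} and proves Proposition~\ref{prop:counter}. The values are the same within either label class, since $Y$ is independent of $(X,Z,\Delta)$.

\begin{table}[h]
\centering
\caption{Exact population values. The predictor equals the nuisance, yet the \dr{} formula assigns it no penalty.}\label{tab:example}
\medskip
\begin{tabular}{lcccc}
\toprule
$(b,b')$ & $(1,1)$ & $(0,0)$ & $(1,0)$ & \mmd{} by \eqref{eq:mmd}\\
\midrule
Left side of \eqref{eq:dr} & $1$ & $1$ & $1/3$ & $4/3$\\
Right side of \eqref{eq:dr} & $1/3$ & $1$ & $2/3$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}\label{sec:related}

Propositions~\ref{prop:single} and~\ref{prop:dr} are due to \citet{goldstein}, and their Appendix~G contains the only earlier proof of Proposition~\ref{prop:dr} that we know. It consists of four chains with more than twenty equalities in all. One chain adds and subtracts the full-data term, one integrates densities, one conditions on features and nuisances, and one conditions on features and missingness indicators. The re-weighted and regression formulas have a further derivation each. Appendix~\ref{app:main} obtains all three formulas from one conditional expectation, without forming a remainder.

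The one-sample form of that conditional expectation is standard in the theory of augmented inverse-probability weighting \citep{robins,bang}, and we claim no new general principle. It is usually rearranged to show that the bias is a product of two errors, the \textit{mixed bias property} studied by \citet{mixed}. The shortest related arguments that we know are of this kind and concern kernel mean embeddings \citep[Proposition~3.2]{bozkurt}; see also \citet[Proposition~3.3]{leman}. They correct one sample at a time, whereas $\omega_{bb'}$ corrects the pair. Propositions~\ref{prop:counter} and~\ref{prop:product} show that the two kinds of correction are valid under different hypotheses. \citet[Proposition~2.1]{wang} correct whole tuples in a U-statistic, as $\omega_{bb'}$ does, and prove unbiasedness when the sampling probabilities are known. This is the analogue of the case $G=\pi$.

Doubly-robust U-statistics were developed by \citet{auc}, for the area under the ROC curve with a partly missing binary status, and by \citet{mao}, for causal contrasts. \citet{fawkes} and \citet{martinez} build kernel statistics from inner products of one-sample doubly-robust terms. Proposition~\ref{prop:product} applies this existing idea to the present penalty. We have not seen Propositions~\ref{prop:counter} and~\ref{prop:converse} elsewhere.

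\section{Conclusion}

Double robustness of the missing-nuisance \mmd{} follows from replacing four conditionally independent bits by their means. The same computation shows that the original estimator needs one model to be correct throughout a label class, while the product estimator allows the correct model to vary with the covariates. These results concern expectations only. They do not say which estimator has the smaller variance at the batch sizes used in training.

\appendix

\section{Deriving the three estimators}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:dr}]
Condition on $(W,W')$. This fixes $k_{XX'}$ and the values of both models. By independence of the two samples and ignorability within each, the bits $\Delta,Z,\Delta',Z'$ are now independent, with means $\pi,\mu,\pi',\mu'$. Since $\Delta\tilde Z_b=\Delta Z_b$, the weight $\omega_{bb'}$ is affine in each bit, so its mean is found by replacing each bit by its mean. With $\rho=\pi\pi'/(GG')$,
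\begin{equation}\label{eq:key}
\E[\omega_{bb'}\mid W,W']=\rho\,\mu_b\,\mu'_{b'}+(1-\rho)\,m_b\,m'_{b'}.
\end{equation}
If $G=\pi$, then $\rho=1$. If $m=\mu$, then $m_bm'_{b'}=\mu_b\mu'_{b'}$. In both cases the right side is $\mu_b\mu'_{b'}=\E[Z_bZ'_{b'}\mid W,W']$. Multiply by $k_{XX'}/N(b,b')$ and take expectations. By \eqref{eq:target}, the result is \eqref{eq:dr}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
The weights in \eqref{eq:ip} and \eqref{eq:reg} have conditional means $\rho\mu_b\mu'_{b'}$ and $m_bm'_{b'}$. Each equals $\mu_b\mu'_{b'}$ under its hypothesis, and the last step above applies.
\end{proof}

\section{Necessity of the global condition}\label{app:converse}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
As $Y$ is constant, $r=\pi/G>0$ and $e=\mu-m$ are functions of $X$. For $b\in\{0,1\}$, define
\[
D^{(b)}=(rr'-1)(\mu_b\mu'_b-m_bm'_b).
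\]
This is a bounded symmetric function of $(X,X')$. Equation \eqref{eq:key} was derived for arbitrary models, and it gives $D^{(b)}=\E[\omega_{bb}-Z_bZ'_b\mid W,W']$. The hypothesis therefore says that $\E[D^{(b)}h_Xh_{X'}]=0$ for every bounded measurable $h$.

Apply this to $h=1_A+1_B$, and subtract the same identity for $h=1_A$ and for $h=1_B$. By symmetry, $\E[D^{(b)}1_A(X)1_B(X')]=0$ for all measurable $A$ and $B$. A finite signed measure that vanishes on all rectangles is zero, so $D^{(b)}=0$ almost surely. Using $uv-(1-u)(1-v)=u+v-1$, we get
\begin{equation}\label{eq:converse}
0=D^{(1)}-D^{(0)}=(rr'-1)(e+e')\qquad\text{a.s.}
\end{equation}

If $e=0$ almost surely, we are done. Otherwise at least one of the sets $\{e>0\}$ and $\{e<0\}$ has positive probability. Let $S$ be any one of them that does. On $S\times S$ we have $e+e'\neq0$, so $rr'=1$ almost everywhere there. By Fubini's theorem, $r$ is almost everywhere constant on $S$. The constant is positive and has square $1$, so it is $1$. Hence $r=1$ almost everywhere on $\{e\neq0\}$.

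On $S\times\{e=0\}$ we again have $e+e'\ne0$, and now $r=1$ almost everywhere, so \eqref{eq:converse} gives $r'=1$ almost everywhere there. As $S$ has positive probability, $r=1$ almost everywhere on $\{e=0\}$ too. Thus $G=\pi$ almost surely.
\end{proof}

\section{Deriving the product estimator}\label{app:product}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
The weight $\xi_b\xi'_{b'}$ is also affine in each of the four bits. With $r=\pi/G$, replacing the bits by their means gives
\[
\E[\xi_b\xi'_{b'}\mid W,W']=\big(r\mu_b+(1-r)m_b\big)\big(r'\mu'_{b'}+(1-r')m'_{b'}\big).
\]
Almost surely $r=1$ or $m=\mu$, so the first factor is $\mu_b$. Likewise the second is $\mu'_{b'}$. The last step of the proof of Proposition~\ref{prop:dr} finishes the argument.
\end{proof}

\end{document}
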